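# Group-Marginalized Advantages Determine How Fast Self-Rewarding RL Can Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-rewarding reinforcement learning (RL) trains a language model on agreement among its own responses, and prolonged training can destroy an accurate model. We determine how soon this can happen for every consensus rule, when the policy is an arbitrary mixture of strategies shared across prompts and is trained by natural policy gradient. We prove a **collapse trichotomy**. From initial error $\varepsilon$, the worst-case collapse time is $\varepsilon^{-\Theta(1)}$, $\exp(\Theta(1/\varepsilon))$ or $\exp(\Theta(1/\varepsilon^2))$, according to whether the group-marginalized advantage has no potential, a non-convex potential or a convex potential. Plurality voting with random tie-breaking lies in the first class, as does its group-marginalized version at every pool size. Skipping groups that lack an absolute majority moves it to the third class. This is optimal, and the guarantee survives arbitrary unbiased sampling noise.

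| Class | Marginalized advantage | Error at time $t$ is at most | Collapse time | Example with GRPO normalization |
|---|---|---|---|---|
| I | no potential | $C\varepsilon t^{C}$ | $\varepsilon^{-\Theta(1)}$ | TTRL, GMAE$_0$ |
| II | non-convex potential | $C\varepsilon\log t$ | $e^{\Theta(1/\varepsilon)}$ | skip tied groups |
| III | convex potential | $C\varepsilon\sqrt{\log t}$ | $e^{\Theta(1/\varepsilon^2)}$ | require an absolute majority |

**Table 1: Overview.** The error bounds are for $t\ge2$. The examples use groups of 16 and a large answer space.

## 1 Introduction

Zero-label self-evolution asks a model to improve from prompts alone. The most common approach samples a group of responses and rewards those that agree with the group's vote, as in TTRL (Zuo et al., 2025). Its main obstacle is collapse: after early gains, accuracy can fall while the self-reward keeps rising (Shafayat et al., 2025; He et al., 2026).

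Wang et al. (2026) trace unreliable updates to the **group context**, the other responses sampled alongside a given one. Their Group-Marginalized Advantage Estimation (GMAE) averages over many contexts, and their runs show no collapse. This raises a basic question. Does marginalization protect an accurate model, and which rule protects it longest?

Single-prompt theory cannot answer this question, because it predicts only that the initial mode is sharpened. An accurate model collapses through generalization, when updates on some prompts change the votes on others. Existing analyses of this effect fix a particular form of coupling (Ding, 2026; Hwang et al., 2026), whereas the coupling inside a base model is unknown. *A guarantee for a reward rule should therefore hold however the prompts are coupled.*

We study policies that mix arbitrary strategies, each of which may answer every prompt in any way. For these policies we classify all consensus rules by their worst-case collapse time. The class is read from the **context influence**, which measures how one peer's answer changes another response's advantage after the rest of the context is marginalized.

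The classification has three consequences. No consensus rule prevents collapse forever. GMAE's voting instantiation can collapse in polynomial time even when all sampling noise is removed. Finally, a change that affects only groups without an absolute majority gives the longest possible order of protection.

## 2 Preliminaries: Self-Rewarding Rules and Shared Policies

**Self-Rewarding Rules.** There are $k\ge2$ answers, with probability simplex $\Delta$ and vertices $\mathbf e_a$. For each prompt we sample $n\ge2$ responses independently. A *rule* $R(a;H)$ is the expected final advantage of a response with answer $a$ when the other $n-1$ responses have answer counts $H\in\mathbb N^k$. It includes voting, tie-breaking, normalization and any use of auxiliary responses.

We assume that $R$ is invariant under relabeling the answers. Rescaling time by a constant, we take $|R|\le1$. The **marginalized advantage** is

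$$r_a(p)=\mathbb E_{H\sim\mathrm{Mult}(n-1,p)}\,R(a;H),\qquad p\in\Delta .$$

We call $R$ a *consensus rule* if it satisfies two conditions.

- **(C1)** Dissent from unanimity is penalized: $g:=r_1(\mathbf e_1)-r_2(\mathbf e_1)>0$.
- **(C2)** If $a$ is a most likely answer under $p$, then $r_a(p)\ge r_b(p)$ for all $b$.

**Shared Policies.** An *instance* consists of a prompt distribution $\mu$, an answer key $a^*(x)$, finitely many strategies $h:x\mapsto h(x)\in\Delta$, and a positive probability vector $w_0$ over the strategies. A response draws a strategy from $w_t$ and then an answer from that strategy. Its answer distribution is $p_t(x)=\sum_h w_t(h)h(x)$.

A product distribution over deterministic strategies gives independent tabular policies. Other choices couple the prompts arbitrarily.

**Training.** The expected policy gradient in the logit of $h$ is $w_t(h)A_t(h)$, with $A_t$ defined below. Natural policy gradient, the small-step limit of KL-proximal updates, is then the replicator flow

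$$\dot w_t(h)=w_t(h)A_t(h),\qquad A_t(h)=\mathbb E_{x\sim\mu}\big\langle r(p_t(x)),\,h(x)-p_t(x)\big\rangle. \tag{1}$$

We also consider *sampled training* with step size $\eta\le1/4$. This is any random sequence of probability vectors satisfying

$$\mathbb E[w_{t+\eta}(h)\mid\text{past}]=w_t(h)\big(1+\eta A_t(h)\big),\qquad t\in\eta\mathbb N, \tag{2}$$

held constant between steps. For example, draw one prompt $x$ and one context $H$, and multiply $w_t(h)$ by $1+\eta\langle R(\cdot;H),h(x)-p_t(x)\rangle$.

**Collapse Time.** The error is $\mathcal E(t)=\mathbb E[1-p_t(x)_{a^*(x)}]$, averaged over prompts and any training randomness. The collapse time of a rule is

$$T_R(\varepsilon)=\inf\big\{t:\ \text{some instance has }\mathcal E(0)\le\varepsilon\text{ and }\mathcal E(t)\ge\tfrac12\text{ under (1)}\big\}.$$

## 3 On the Limitation of Removing Context Noise

Averaging a response's final advantage over more contexts reduces noise but leaves $r$ unchanged. The context still has a systematic effect, because it is sampled from the policy being trained. For zero-sum vectors $u,v\in\mathbb R^k$, we measure this effect by the **context influence**

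$$J_p(u,v)=\langle u,Dr(p)v\rangle=(n-1)\sum_{a,b}u_av_b\,\mathbb E_{N\sim\mathrm{Mult}(n-2,p)}R(a;N+\mathbf e_b).$$

The form $J_p$ is symmetric for every $p$ exactly when $r$ has a *potential*: a polynomial $\psi$ with $D\psi(p)v=\langle r(p),v\rangle$ for all zero-sum $v$. In that case $J$ is the Hessian of $\psi$. Every rule thus belongs to one of three classes:

- **Class I:** there is no potential.
- **Class II:** the potential is not convex on $\Delta$.
- **Class III:** the potential is convex on $\Delta$.

**A Finite Test.** Let $\Omega_N(a,b)=R(a;N+\mathbf e_b)-R(b;N+\mathbf e_a)$ be the advantage gap between two responses in the same pool. A potential exists if and only if

$$\Omega_N(a,b)+\Omega_N(b,c)+\Omega_N(c,a)=0\quad\text{for all }N,a,b,c. \tag{3}$$

Indeed, for $u=\mathbf e_a-\mathbf e_c$ and $v=\mathbf e_b-\mathbf e_c$, the difference $J_p(u,v)-J_p(v,u)$ is $n-1$ times the expectation of this sum. The multinomial probabilities are linearly independent functions of $p$, which gives (3). In particular, *Class I cannot be seen in a model with two answers.*

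## 4 The Collapse Trichotomy

Section 4.1 states the classification and its two halves. Section 4.2 applies it to voting rules.

### 4.1 Core Theorem

**Theorem 1 (Collapse Trichotomy).** *Fix $k$ and a consensus rule $R$. As $\varepsilon\to0$,*

$$\log T_R(\varepsilon)=\begin{cases}\Theta(\log(1/\varepsilon))&\text{in Class I},\\ \Theta(1/\varepsilon)&\text{in Class II},\\ \Theta(1/\varepsilon^2)&\text{in Class III}.\end{cases}$$

*The statement for Class I requires only (C1).*

Theorem 1 follows directly from the next two results.

**Main Step I: Guarantees for Every Base Model.** The weights record all past advantages, so the current policy must score well against its own history. This limits how quickly errors accumulate.

**Theorem 2 (Error Growth).** *Let $R$ satisfy (C1). There is a constant $C=C(n,g)$ such that the following hold for every instance with $\mathcal E(0)\le\varepsilon$ and every $t\ge0$.*

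1. *$\mathcal E(t)\le C\varepsilon(2+t)^C$.*
2. *If (C2) holds and $r$ has a potential, then $\mathcal E(t)\le C\varepsilon\log(2+t)$.*
3. *If that potential is also convex, then $\mathcal E(t)\le C\varepsilon\sqrt{\log(2+t)}$.*

*Parts 1 and 3 also hold for every sampled training process (2).*

The constant is independent of the numbers of answers, prompts and strategies, the initial weights, and the noise level. The proof is in Appendix A.

**Main Step II: Base Models That Collapse.** Conversely, every rule in a class attains that class's collapse time.

**Theorem 3 (Matching Collapse).** *Let $R$ satisfy (C1). Then $T_R(\varepsilon)\le e^{O(1/\varepsilon^2)}$. In Class II, $T_R(\varepsilon)\le e^{O(1/\varepsilon)}$. In Class I, $T_R(\varepsilon)\le\varepsilon^{-O(1)}$. Each bound is attained with $\varepsilon^{-O(1)}$ strategies.*

The proof, in Appendix B, builds a front of wrong answers that moves through the prompts. A fixed-point argument then supplies initial weights for which the exact flow follows this front.

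### 4.2 Instantiating the Trichotomy with Self-Rewarding Rules

The following rules use binary rewards and GRPO normalization over $G$ responses (Shao et al., 2024). All advantages are zero when the rewards coincide.

**TTRL: Plurality Voting.** The most frequent answer is rewarded. Ties are broken uniformly at random.

**GMAE$_0$: Marginalized Voting.** The pool has $n=G+G'$ responses (Wang et al., 2026). Let $\hat p_i$ be the probability that response $i$ wins the preceding vote when joined by $G-1$ uniformly chosen pool members. Its advantage is the expected GRPO advantage when the $G$ main responses receive independent $\mathrm{Bernoulli}(\hat p_i)$ rewards.

**Strict Plurality.** This is TTRL, except that a group tied for first place receives zero advantages.

**Absolute Majority.** This is TTRL, except that a group receives zero advantages unless some answer has more than $G/2$ votes.

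**Theorem 4 (Classification of Voting Rules).** *Let $G\ge7$ and $k\ge3$.*

1. *TTRL, and GMAE$_0$ for every $G'\ge0$, satisfy (C1) and lie in Class I.*
2. *Strict plurality is a consensus rule with a potential. For $G=16$ and all sufficiently large $k$, it lies in Class II.*
3. *Absolute majority is a consensus rule in Class III.*

The proof is in Appendix C.

Marginalization is compatible with the optimal class. Averaging the *normalized* absolute-majority advantage over contexts from a shared pool preserves $r$, and hence preserves Class III. GMAE's batch-level calibration does not provide this protection. In the large-batch limit it multiplies (1) by a common factor of at least one, so the same trajectory is traversed at least as fast.

## 5 Extended Analysis

### 5.1 Why Are There Three Classes? An Uncertainty Budget

The following informal picture guides the proofs. A prompt must become uncertain before its answer changes, and the weight of past advantages allows only one turnover of the uncertain prompts per doubling of time.

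Without a potential, prompts that cycle among three answers can pay for making more prompts uncertain. The uncertain mass then grows geometrically with the number of doublings. With a potential, it stays $O(\varepsilon)$, so collapse needs order $1/\varepsilon$ doublings.

With a convex potential, motion also has a quadratic cost. Changing mass $\varepsilon v$ during one doubling consumes order $\varepsilon v^2$ from a total budget of order $\varepsilon$. Changing a constant mass then needs order $1/\varepsilon^2$ doublings.

### 5.2 Self-Evolution Beyond the Majority Vote

Training never reads the answer key. We may therefore apply Theorem 2 with the base model's modal answers as the key. Put $U_0=\mathbb E_x[1-\max_a p_0(x)_a]$, which requires no labels. For a Class III consensus rule,

$$\big|\text{accuracy at time }t-\text{accuracy of the initial modes}\big|\le CU_0\sqrt{\log(2+t)},$$

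and the other classes have the corresponding bounds.

Conversely, declaring answer 2 correct in Appendix B turns each collapse into an improvement from accuracy at most $\varepsilon$ to at least $1/2$. The same three time scales therefore govern the fastest possible correction of a confidently wrong model.

### 5.3 Scope

The results are worst-case and asymptotic. Their constants, including the Class I exponent, may be large, so they do not contradict the stable runs of Wang et al. (2026). Our collapsing instances use very small initial weights, whose negative logarithms are at most polynomial in the collapse time.

We do not analyze neural networks trained with Adam, a reference KL penalty, lagged teachers, or rewards that read the reasoning. In particular, Theorem 4 does not cover the other two GMAE instantiations. We also leave open whether the Class II guarantee survives sampling noise.

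## 6 Related Work

**Theory of Self-Rewarding RL.** Huang et al. (2025) and He et al. (2026) explain self-improvement as sharpening. Hwang et al. (2026) predict which answer locks in under a kernel model. Ding (2026) derives a dataset-size threshold for collapse from the instability of a shared parameter. Arslan (2026) uses a change of answer key, as in Section 5.2, to show that label-free rewards cannot correct all systematic errors. Barzdukas et al. (2026) study generalization through mixtures of policies and note the replicator form of natural gradient. To our knowledge, earlier work neither bounds self-rewarding error growth uniformly over such mixtures nor classifies rules by collapse time.

**Group Rewards and Games.** Gao et al. (2026) show that group-dependent rewards can make the GRPO update non-conservative. Condition (3) is a form of the classical cycle test for potential games (Monderer and Shapley, 1996), and the increase of a potential along replicator flows is standard (Hofbauer and Sigmund, 1998). The logarithmic clock is familiar from the link between replicator averages and best-reply dynamics (Hofbauer et al., 2009). Panageas et al. (2023) and Anagnostides et al. (2026) construct potential games in which learning traverses a path exponentially slowly. Their results show slow convergence in particular games, whereas Theorem 2 bounds the speed of deterioration in every instance.

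## 7 Conclusion

For shared mixtures of strategies, the marginalized advantage of a consensus rule determines one of three collapse times. Removing context noise does not by itself improve the class. Making the context influence symmetric and positive semidefinite gives the best class, and absolute-majority voting achieves this.

## AI Use Statement

This paper, including its proofs, was produced by an AI model. It reports no experiments.

## References

- I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.
- P.-P. Arslan. One label to identify, not to supervise. arXiv:2612.37014, 2026.
- J. Barzdukas et al. Demonstrating generalization failures via mixtures of conditional policies. arXiv:2607.03478, 2026.
- P. Ding. Collective dynamics of self-reinforcement. arXiv:2610.37553, 2026.
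- J. Gao, Y. Shi, P. Hu, E. M. Harrison. When rewards depend on the group, GRPO plays a tournament. arXiv:2611.02404, 2026.
- B. He et al. How far can unsupervised RLVR scale LLM training? arXiv:2603.08660, 2026.
- J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.
- J. Hofbauer, S. Sorin, Y. Viossat. Time average replicator and best-reply dynamics. *Mathematics of Operations Research*, 2009.
- A. Huang et al. Self-improvement in language models: The sharpening mechanism. ICLR, 2025.
- J. Hwang, S. Park, D. Choi, U. Hwang. The race is decided early! arXiv:2611.11165, 2026.
- D. Monderer, L. S. Shapley. Potential games. *Games and Economic Behavior*, 1996.
- I. Panageas, N. Patris, S. Skoulakis, V. Cevher. Exponential lower bounds for fictitious play in potential games. arXiv:2310.02387, 2023.
- S. Shafayat et al. Can large reasoning models self-train? arXiv:2505.21444, 2025.
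- Z. Shao et al. DeepSeekMath. arXiv:2402.03300, 2024.
- Y. Wang, Y. Liu, Q. Tian, X. Chen, Z. Zhang, Z. Tu, R. Wang. Group-marginalized self-rewarding RL drives zero-label self-evolving. arXiv:2609.36750, 2026.
- Y. Zuo et al. TTRL: Test-time reinforcement learning. NeurIPS, 2025.

## Appendix A: Theory of Error Growth

Here $\mathbb E$ averages over the prompt and any training randomness. Constants $c,C>0$ depend only on $n$ and $g$. We write $\bar f(t)=t^{-1}\int_0^tf$, so that $t\bar f'=f-\bar f$ almost everywhere.

Coupling the $n-1$ context responses gives

$$\|r(p)-r(q)\|_\infty\le n\|p-q\|_1. \tag{4}$$

Since $|A_t|\le2$, we have $\mathbb Ew_t(h)\le e^{2t}w_0(h)$. The error is linear in $w_t$ with nonnegative coefficients, so $\mathcal E(t)\le e^2\varepsilon$ for $t\le1$.

### A.1 The Memory Inequality

**Lemma 1 (Memory).** *Under (1) or (2),*

$$\int_0^t\mathbb E\langle r(p_s),p_t-p_s\rangle\,ds\ge0. \tag{5}$$

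*Proof.* Put $I_t(h)=\int_0^tA_s(h)\,ds$. The left side of (5) is $\mathbb E\sum_hw_t(h)I_t(h)$. Since $e^{-I}\ge1-I$, it suffices to show that $\mathbb E\sum_hw_t(h)e^{-I_t(h)}\le1$.

Under (1), $w_te^{-I_t}=w_0$. Under (2), the ratio $w_{j\eta}(h)/\prod_{i<j}(1+\eta A_{i\eta}(h))$ is a martingale, and its denominator is positive and at most $e^{I_{j\eta}(h)}$. This proves (5) for $t\in\eta\mathbb N$. An incomplete final step contributes zero to (5). ∎

By symmetry, $r(\mathbf e_a)$ equals $g\mathbf e_a$ plus a constant vector. Thus (4) gives, for every answer $a$,

$$\langle r(p),q-p\rangle\le-g(1-q_a)+(g+4n)(1-p_a).$$

Put $C_1=1+4n/g$. For any measurable choice of labels $\ell_s$, possibly depending on the prompt and the run, Lemma 1 yields

$$\int_0^t\mathbb E[1-p_{t,\ell_s}]\,ds\le C_1\int_0^t\mathbb E[1-p_{s,\ell_s}]\,ds. \tag{6}$$

*Proof of Theorem 2, part 1.* Taking $\ell_s=a^*$ gives $\mathcal E\le C_1\bar{\mathcal E}$. Hence $t\bar{\mathcal E}'\le(C_1-1)\bar{\mathcal E}$. Integrating from $1$ gives $\mathcal E(t)\le C_1e^2\varepsilon t^{C_1-1}$ for $t\ge1$. ∎

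### A.2 Rules with a Potential

The potential is permutation invariant, because permuting its argument preserves both its derivative and its value at the uniform distribution. Define

$$U(p)=1-\max_ap_a,\qquad V(p)=\psi(\mathbf e_1)-\psi(p),\qquad \mathcal V(t)=\mathbb EV(p_t).$$

**Lemma 2 (Uncertainty Budget).** *For a consensus rule with a potential, the flow satisfies $0\le\mathcal V(t)\le2\varepsilon$ and $\mathbb EU(p_t)\le C\varepsilon$. If $\psi$ is convex, the same holds under (2).*

*Proof.* Let $a$ be a mode of $p$. It remains a mode of $q_y=\mathbf e_a+y(p-\mathbf e_a)$ for $y\in[0,1]$, and

$$V(p)=\int_0^1\sum_{b\ne a}p_b\big(r_a(q_y)-r_b(q_y)\big)\,dy.$$

Each difference lies in $[0,2]$ by (C2). By (4), it is at least $g/2$ when $y\le g/(8n)$. Therefore $cU\le V\le2U$, and in particular $\mathcal V(0)\le2\varepsilon$.

Under (1), $\mathcal V'=-\sum_hw_t(h)A_t(h)^2\le0$. Under (2), convexity gives

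$$\mathcal V(t)-\mathcal V(t+\eta)\ge\mathbb E\langle r(p_t),p_{t+\eta}-p_t\rangle=\eta\,\mathbb E\sum_hw_t(h)A_t(h)^2\ge0.$$

Both claims follow. ∎

*Proof of Theorem 2, part 2.* Let $\ell_s$ be a mode of $p_s$. Then

$$\tfrac12\|p_t-p_s\|_1\le(1-p_{t,\ell_s})+U(p_s).$$

By (6) and Lemma 2, $|\mathcal E(t)-\bar{\mathcal E}(t)|\le C\varepsilon$. Integrating $t\bar{\mathcal E}'\le C\varepsilon$ from $1$ proves the claim. ∎

### A.3 Rules with a Convex Potential

Let $D(q,p)=\psi(q)-\psi(p)-\langle r(p),q-p\rangle\ge0$. We replace the error by a function that is constant near every vertex.

**Lemma 3 (Smoothed Error).** *For each answer $a$ there is a function $\chi_a:\Delta\to[0,1]$ such that $|\chi_a(p)-(1-p_a)|\le CU(p)$ and*

$$|\chi_a(q)-\chi_a(p)|\le C\sqrt{D(q,p)\big(U(p)+U(q)\big)}+CD(q,p). \tag{7}$$

*Proof.* Put $m_a=r_a-\max_{b\ne a}r_b$, and let $\chi_a$ be $1/2-m_a/g$ clipped to $[0,1]$. We have $m_a(\mathbf e_a)=g$ and $m_a(\mathbf e_b)=-g$ for $b\ne a$.

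Let $u_0=g/(8n)$. If $U(p)\le u_0$ and $b$ is the mode of $p$, then (4) gives $\chi_a(p)=\mathbf 1[a\ne b]$. Otherwise $1\le U(p)/u_0$. The first claim follows in both cases.

Next put $v=q-p$ and $j(y)=J_{p+yv}(v,v)$. This is a polynomial of degree at most $n$ that is nonnegative on $[0,1]$. The norms $\int_0^1(1-y)|j|$ and $\int_0^1|j|$ are equivalent on polynomials of degree at most $n$. Hence

$$D(q,p)=\int_0^1(1-y)j(y)\,dy\ge c\int_0^1j(y)\,dy.$$

For $u=\mathbf e_a-\mathbf e_b$ we have $J(u,u)\le4n$. Cauchy–Schwarz for the positive semidefinite form $J$ gives

$$\langle u,r(q)-r(p)\rangle^2=\Big(\int_0^1J_{p+yv}(u,v)\,dy\Big)^2\le4n\int_0^1j\le CD(q,p).$$

Therefore $|\chi_a(q)-\chi_a(p)|^2\le CD(q,p)$. If $U(p),U(q)\le u_0$, then $|\chi_a(q)-\chi_a(p)|$ is $0$ or $1$ and equals its square. Otherwise $1\le(U(p)+U(q))/u_0$. Either case gives (7). ∎

*Proof of Theorem 2, part 3.* Put $\mathcal D(t)=t^{-1}\int_0^t\mathbb ED(p_t,p_s)\,ds$. By Lemma 1,

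$$\mathcal D(t)\le\bar{\mathcal V}(t)-\mathcal V(t)=-t\bar{\mathcal V}'(t).$$

Lemma 2 then gives $\mathcal D(t)\le2\varepsilon$ and $\int_1^\infty\mathcal D(t)\,dt/t\le2\varepsilon$.

Let $f(t)=\mathbb E\chi_{a^*}(p_t)$, so that $|f-\mathcal E|\le C\varepsilon$. Averaging (7) and applying Cauchy–Schwarz gives

$$|f(t)-\bar f(t)|\le C\sqrt{\varepsilon\mathcal D(t)}+C\mathcal D(t)\le C\sqrt{\varepsilon\mathcal D(t)}.$$

A second application of Cauchy–Schwarz gives, for $t\ge1$,

$$\bar f(t)\le\bar f(1)+C\sqrt\varepsilon\Big(\int_1^t\mathcal D(s)\frac{ds}s\Big)^{1/2}\sqrt{\log t}\le C\varepsilon\big(1+\sqrt{\log t}\big).$$

Finally, $\mathcal E(t)\le\bar f(t)+C\varepsilon$. ∎

## Appendix B: Construction of Collapsing Base Models

We assume only (C1), and constants may now depend on $R$ and $k$. Answer 1 is correct on every prompt. Write $[d]=\min\{|d|,1\}$.

We use a continuum of prompts for convenience. The flow and the error depend on $\mu$ through finitely many polynomial moments of the strategies, so Carathéodory's theorem gives a finitely supported $\mu$ with the same behavior.

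### B.1 Realizing a Schedule

A *schedule* consists of a measure $\nu$ on prompts with total mass $Z\ge1$ and strategies $(h_s)_{0\le s\le S}$, where $S\ge1$. We require $\|h_s(x)-h_\sigma(x)\|_1\le L[s-\sigma]$ for some $L\ge1$. Define

$$B(s,\sigma)=\int\langle r(h_s),h_s-h_\sigma\rangle\,d\nu .$$

This is the disadvantage of strategy $h_\sigma$ when the policy is $h_s$.

**Lemma 4 (Realization).** *Let $\theta,\lambda,\xi\in(0,1]$, $j\in\{1,3\}$ and $K(\sigma)\ge0$. Suppose that, with $d=|s-\sigma|$,*

$$B(s,\sigma)\ge\theta[d]\quad\text{for }\sigma\le s, \tag{P}$$

$$-B(s,\sigma)\ge\theta[d]+K(\sigma)\,d^j(4\lambda-d)\quad\text{for }\sigma\ge s. \tag{F}$$

*Then there are finitely many strategies $h_\sigma$, positive initial weights and a time $T$ such that the flow with $\mu=\nu/Z$ satisfies*

$$\sup_x\|p_0(x)-h_0(x)\|_1\le\xi,\qquad \sup_x\|p_T(x)-h_S(x)\|_1\le\xi .$$

*Both the number of strategies and $Te^{-S/\lambda}$ are bounded by a polynomial in $L,Z,S,1/\theta,1/\lambda,1/\xi$.*

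*Proof.* We solve (1) with $\nu$ in place of $\mu$ and then multiply time by $Z$. Put

$$\zeta=\min\Big\{\lambda,\frac{\xi}{3L},\frac{\theta}{6nL^2Z}\Big\},\qquad \delta=\zeta\sqrt{\frac{\theta}{32ZL}}.$$

Let $\Sigma$ be the uniform grid on $[0,S]$ with $\lceil S/\delta\rceil$ intervals. Define

$$M=\frac{32\log(|\Sigma|/\zeta)}{\theta\zeta^2},\qquad t_\sigma=Me^{\sigma/\lambda},\qquad t^+=\max\{t,M\},\qquad s(t)=\lambda\log(t^+/M).$$

Call $\sigma$ *far at time $t$* if $|\sigma-s(t)|>\zeta$. Let $\mathcal W$ be the set of continuous paths $(w_t)_{0\le t\le t_S}$ of distributions on $\Sigma$ that always give mass at most $\zeta$ to far points. This set is closed and convex. It is nonempty, by interpolation between the grid points adjacent to $s(t)$.

For $w\in\mathcal W$, the policy $p_t=\sum_\sigma w_t(\sigma)h_\sigma$ satisfies $\|p_t-h_{s(t)}\|_1\le3L\zeta\le\xi$ on every prompt. Define

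$$\Lambda_\sigma(t)=\int_{t_\sigma}^t\!\int\langle r(p_\tau),h_\sigma-h_{s(\tau)}\rangle\,d\nu\,d\tau,\qquad (\Gamma w)_t(\sigma)=\frac{e^{\Lambda_\sigma(t)}}{\sum_{\sigma'}e^{\Lambda_{\sigma'}(t)}}.$$

We show that $\Gamma$ maps $\mathcal W$ into itself. By (4), the inner integral differs from $-B(s(\tau),\sigma)$ by at most $3nL^2Z\zeta[s(\tau)-\sigma]\le\frac\theta2[s(\tau)-\sigma]$. We claim that

$$\Lambda_\sigma(t)\le-\frac\theta2\Big|\int_{t_\sigma}^t[s(\tau)-\sigma]\,d\tau\Big|. \tag{8}$$

For $t\ge t_\sigma$, this follows from (P). For $t<t_\sigma$, it follows from (F) once we show $\int_t^{t_\sigma}f(\sigma-s(\tau))\,d\tau\ge0$, where $f(y)=y^j(4\lambda-y)$.

Substituting $y=\lambda\log(t_\sigma/\tau)$ turns this integral into a positive multiple of $\int_0^Yf(\min\{\sigma,y\})e^{-y/\lambda}dy$ for some $Y\le\infty$. If $\sigma\le4\lambda$, the integrand is nonnegative. Otherwise $f(\min\{\sigma,y\})\ge f(y)$. The function $f$ changes sign once, from positive to negative, and

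$$\int_0^\infty f(y)e^{-y/\lambda}\,dy=j!\,\lambda^{j+2}(3-j)\ge0.$$

All its partial integrals are therefore nonnegative, proving (8).

Suppose $\sigma$ is far at time $t$. The interval in (8) includes the times at which $s(\tau)$ lies within $\zeta/2$ of $s(t)$ on the side of $\sigma$, starting from $t^+$. These times have length at least $t^+(1-e^{-\zeta/(2\lambda)})\ge t^+\zeta/(4\lambda)$, and there $[s(\tau)-\sigma]\ge\zeta/2$. Thus

$$\Lambda_\sigma(t)\le-\theta\zeta^2t^+/(16\lambda).$$

Now let $\sigma'$ be the largest grid point at most $s(t)$. If $t\le M$, then $\Lambda_{\sigma'}(t)=0$. Otherwise $0\le t-t_{\sigma'}\le t\delta/\lambda$, and the inner integral has magnitude at most $ZL\delta$. In both cases

$$\Lambda_{\sigma'}(t)\ge-\theta\zeta^2t^+/(32\lambda).$$

So $\Gamma w$ gives mass at most $|\Sigma|e^{-\theta\zeta^2M/32}=\zeta$ to far points, as required.

The map $\Gamma$ is continuous in the uniform norm. Its images share a Lipschitz constant in $t$, so its range is relatively compact by Arzelà–Ascoli. Schauder's theorem states that a continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its range is relatively compact. At a fixed point, all weights are positive and

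$$\frac d{dt}\log w_t(\sigma)=\int\langle r(p_t),h_\sigma-p_t\rangle\,d\nu .$$

This is the required flow, with $T=Zt_S$ after rescaling. ∎

### B.2 Families of Prompts

We take disjoint unions of the following families, so their contributions to $B$ add. Each contribution is a smooth function of $s-\sigma$. It vanishes at zero and has bounded derivatives of every positive order.

**The Front.** Fix a smooth nondecreasing function $q$ with $q=0$ on $(-\infty,0]$ and $q=1$ on $[1,\infty)$. Put $\phi=(1-q)\mathbf e_1+q\mathbf e_2$. The prompts are $x\in[-1,S]$ with Lebesgue measure, and $h_s(x)=\phi(s-x)$. Prompts outside this interval would contribute zero, so the contribution is

$$B_\phi(d)=\int_{\mathbb R}\langle r(\phi(u)),\phi(u)-\phi(u-d)\rangle\,du .$$

Its derivative is $B_\phi'(d)=\int(r_2-r_1)(\phi(u+d))\,q'(u)\,du$. Hence $B_\phi'(d)=g$ for $d\ge1$ and $B_\phi'(d)=-g$ for $d\le-1$. Symmetry between answers 1 and 2 gives $B_\phi'(0)=0$.

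**Loops.** Let $\gamma$ be a smooth periodic curve in $\Delta$. A prompt is a uniform phase $z$, and $h_s(z)=\gamma(s+z)$. Per unit mass, the contribution is

$$B_\gamma(d)=\operatorname{avg}_u\langle r(\gamma(u)),\gamma(u)-\gamma(u-d)\rangle .$$

It is bounded, and $B_\gamma'(0)=\operatorname{avg}\langle r(\gamma),\gamma'\rangle$.

**Oscillators.** These are the loops $\gamma(u)=p+av\cos\omega u$, with $p$ interior, $v$ zero-sum and amplitude $a$ small. Expanding $\cos\omega(u-d)$, the sine term averages to zero. Therefore

$$B_\gamma(d)=c_a(1-\cos\omega d),\qquad c_a=\tfrac12a^2J_p(v,v)+O(a^3),$$

where $c_a$ does not depend on $\omega$.

Since $\langle r(\mathbf e_2)-r(\mathbf e_1),\mathbf e_2-\mathbf e_1\rangle=2g$, continuity gives $J_p(v,v)>0$ for some interior $p$ and some $v$. By choosing the mass, we can thus add any positive multiple of $1-\cos\omega d$. In Class II we can also add any negative multiple.

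**Lemma 5 (Penalizing Past Strategies).** *Let $b_0=B_\phi+mB_\gamma$ with $m\ge0$ and $b_0'(0)\ge0$. Adding one oscillator gives a contribution $b$ with the same first and third derivatives at zero and*

$$b(d)\ge\big(b'(0)+gd/2\big)[d]\qquad\text{for all }d\ge0.$$

*Proof.* Choose $d_1\ge1$ such that $b_0(d)\ge b_0'(0)+gd/2$ for $d\ge d_1$. On $[0,d_1]$ we have $b_0(d)\ge b_0'(0)d-Cd^2$ and $1-\cos(\pi d/d_1)\ge2d^2/d_1^2$. Add a sufficiently large multiple of the nonnegative even function $1-\cos(\pi d/d_1)$. ∎

### B.3 Proof of Theorem 3

**Every Rule.** Apply Lemma 5 with $m=0$. For $d\ge0$ it gives $b(d)\ge0$, and Taylor's theorem gives $b(-d)\le Kd^2$ for a constant $K\ge1$.

Add one *sharpening prompt* of unit mass, with

$$h_s=\mathbf e_1+\frac g{8n}\Big(1-\frac sS\Big)(\mathbf e_2-\mathbf e_1).$$

On this prompt $r_1-r_2\ge g/2$ by (4). Its contribution has the sign of $s-\sigma$ and magnitude at least $2\theta|s-\sigma|$, where $\theta=g^2/(32nS)$. Hence (P) holds, and (F) holds with $j=1$ and $\lambda=\theta/(4K)$.

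Let $m_0$ be the total loop mass, which does not depend on $S$. Then $Z=S+m_0+2$. Outside sets of mass $m_0+2$, we have $h_0=\mathbf e_1$ and $h_S=\mathbf e_2$. Take $S=2(m_0+2)/\varepsilon$ and $\xi=\varepsilon$. Lemma 4 gives $\mathcal E(0)\le\varepsilon$ and $\mathcal E(T)\ge1-\varepsilon$, with

$$\log T\le S/\lambda+O(\log(1/\varepsilon))=O(1/\varepsilon^2).$$

**Class II.** We cancel the quadratic term of $b$ and leave a positive cubic term.

A permutation-invariant quadratic form on zero-sum vectors is a multiple of $\|v\|_2^2$. Since $J_p(v,v)$ takes both signs, $J$ cannot be constant in $p$. Hence there are an interior point $p$ and a zero-sum $v$ such that $F(y)=\psi(p+yv)$ has $F'''(0)>0$.

Take $\gamma(u)=p+a\,y(u)v$ with $y(u)=\sin u+\frac12\sin2u$, so that $\operatorname{avg}\,(y')^3=3/4$. The potential gives $B_\gamma'(0)=0$. Two integrations by parts give

$$B_\gamma'''(0)=a\operatorname{avg}\big[F'(ay)y'''\big]=\tfrac12a^3\operatorname{avg}\big[F'''(ay)(y')^3\big],$$

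which is positive for small $a>0$.

Give this loop enough mass that the total third derivative is positive, and apply Lemma 5. We obtain $b_1$ with $b_1'(0)=0$, $b_1'''(0)>0$ and $b_1(d)\ge gd[d]/2$ for $d\ge0$. In particular, $c_2:=b_1''(0)>0$. There is also $d_0\in(0,1]$ such that $b_1(d)\ge c_2d^2/2$ on $[0,d_0]$. Add a negative oscillator to obtain

$$b(d)=b_1(d)-c_2\omega^{-2}(1-\cos\omega d).$$

On $[0,d_0]$ we have $b\ge0$, because $1-\cos y\le y^2/2$. On $[d_0,\infty)$ we have $b\ge gd_0^2/2-2c_2/\omega^2$, which is nonnegative for a large constant $\omega$.

Now $b(0)=b'(0)=b''(0)=0$ and $b'''(0)>0$. Taylor's theorem gives $-b(-d)\ge c_3d^3-Kd^4$ for all $d\ge0$, with constants $0<c_3\le K$. Add the sharpening prompt and choose $S,\theta,\xi$ as before. Then (P) holds, and (F) holds with $j=3$ and the constant $\lambda=c_3/(4K)$. Lemma 4 gives $\log T=O(1/\varepsilon)$.

**Class I.** The form $J_p$ is asymmetric at some interior point. By Green's theorem, a small, suitably oriented circle $\gamma$ around it has $B_\gamma'(0)>0$. Apply Lemma 5 with this loop. For constants $c,K>0$ and all $d\ge0$, we obtain

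$$b(d)\ge cd,\qquad -b(-d)\ge cd-Kd^2. \tag{9}$$

Let $m_0$ be the total mass of the two loops. We now make the families grow at a small rate $\kappa>0$.

Give the front density $e^{\kappa x}$ on $[-1,S]$. Replace each loop $\gamma$ of mass $m$ by prompts $(x,z)$, where $z$ is a uniform phase and $x\le S$ has density $m\kappa e^{\kappa x}$. On these prompts, set

$$h_s(x,z)=\mathbf e_1+q(s-x)\big(\gamma(s+z)-\mathbf e_1\big).$$

The constant $L$ is independent of $\kappa$ and $S$.

Put $u=\max\{s,\sigma\}$ and $d=|s-\sigma|$. Every prompt contributes at most $L[d]$ in magnitude, and those with $x\ge u$ contribute zero.

- For a loop, prompts with $x\le u$ have mass $me^{\kappa u}$. Those with $x\le u-d-1$ contribute $B_\gamma(s-\sigma)$ per unit mass. The rest have mass at most $m\kappa(d+1)e^{\kappa u}$.
- For the front, only $x\in[u-d-1,u]$ contributes. There the density is within $\kappa(d+1)e^{\kappa u}$ of $e^{\kappa u}$.

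Consequently, with an implied constant independent of $\kappa$ and $S$,

$$B(s,\sigma)=e^{\kappa u}\big(b(s-\sigma)+O(\kappa(d+d^2))\big). \tag{10}$$

For $\sigma\ge s$ and small $\kappa$, (9) and (10) give $-B\ge e^{\kappa\sigma}(cd/2-K'd^2)$ for a constant $K'\ge c$. Thus (F) holds for any $\theta\le c/4$, with $j=1$, $K(\sigma)=K'e^{\kappa\sigma}$ and $\lambda=c/(16K')$.

To verify (P), fix $d_2$ such that $g(d_2-1)/2\ge2(m_0+2)+1$, and take $\kappa$ small enough that $e^{-\kappa d_2}\ge1/2$. Let $\sigma\le s$.

- If $d\le d_2$, then (9) and (10) give $B\ge cd/2$ for small $\kappa$.
- If $d\ge d_2$, each front prompt in $[\sigma,s-1]$ contributes $g$, and these prompts have mass at least $e^{\kappa s}(d_2-1)/2$. All other contributing prompts have mass at most $(m_0+2)e^{\kappa s}$ and contribute at least $-2$ each. Hence $B\ge1$.

So (P) holds with $\theta=\min\{1,c/4\}$.

Finally, fix $\kappa$ to satisfy also $2\kappa(m_0+1)\le1/4$, and take $S=\kappa^{-1}\log(1/\varepsilon)$. For small $\varepsilon$, we have $1/(2\kappa\varepsilon)\le Z=O(1/\varepsilon)$. The strategy $h_0$ equals $\mathbf e_1$ outside mass $m_0+1\le\varepsilon Z/4$. The strategy $h_S$ equals $\mathbf e_2$ outside mass $(m_0+1)/\varepsilon\le Z/4$.

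Lemma 4 with $\xi=\varepsilon$ gives $\mathcal E(0)\le\varepsilon$ and $\mathcal E(T)\ge1/2$. Since $\kappa$ and $\lambda$ are constants, $T\le\varepsilon^{-O(1)}$. ∎

## Appendix C: Detailed Classification of Voting Rules

We prove Theorem 4 before rescaling $R$, which does not affect its class. When $m$ of the $G$ responses are rewarded, GRPO assigns

$$\alpha(m)=\sqrt{\frac{G-m}m}\ \text{ to each rewarded response},\qquad -\beta(m)=-\sqrt{\frac m{G-m}}\ \text{ to each other response}.$$

Under all four rules, a unanimous pool gives advantage zero and a lone dissenter receives $-\sqrt{G-1}$. This proves (C1).

For (C2), it suffices that $R(a;H)\ge R(b;H)$ whenever $H_a>H_b$. To see this, pair each such $H$ with the context obtained by swapping $a$ and $b$. The swap reverses $R(a;H)-R(b;H)$, and the swapped context is no more likely when $p_a\ge p_b$.

### C.1 TTRL and GMAE$_0$

The GMAE$_0$ advantage is affine in each $\hat p_i$. Estimating these probabilities from contexts subsampled independently for each response therefore leaves $R$ unchanged.

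Draw a reward $z_i\in\{0,1\}$ for every pool member. Use independent $\mathrm{Bernoulli}(\hat p_i)$ rewards for GMAE$_0$, and the common vote for TTRL, where $n=G$. Given the answer counts, a response's $G-1$ main companions form a uniform subset of the other pool members. Its expected advantage is thus $\mathbb EF(z_i,\sum_lz_l)$ for a function $F$ common to all responses. If both reward values occur in the pool, then $F(1,\cdot)>0>F(0,\cdot)$.

Write $G=2m+l$ with $l\in\{1,2\}$. Since $G\ge7$, we have $m>l$. Take

$$N=(n-m-l,\ m-1,\ l-1,\ 0,\dots,0).$$

In each of the pools $N+\mathbf e_1+\mathbf e_2$ and $N+\mathbf e_1+\mathbf e_3$, every group of size $G$ contains at least $m+1$ copies of answer 1 and at most $m$ copies of any other answer. Exactly the responses with answer 1 are rewarded, and their number is the same in both pools. Hence $\Omega_N(1,2)+\Omega_N(3,1)=0$.

In the pool $N+\mathbf e_2+\mathbf e_3$, every group contains at least $m>l$ copies of answer 1, so answer 3 is never rewarded. Answer 2 is rewarded with positive probability, through groups with counts $(m,m,l)$. Hence $\Omega_N(2,3)>0$, and (3) fails. For $G=G'=16$, this last pool has counts $(23,7,2)$. ∎

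### C.2 Strict Plurality

Let $m=\max_cN_c$ and $a\ne b$. Answer $a$ is the strict winner of $N+\mathbf e_a+\mathbf e_b$ exactly when $N_a=m>N_b$. If neither $a$ nor $b$ wins, their advantages coincide. Therefore

$$\Omega_N(a,b)=\big(\alpha(m+1)+\beta(m+1)\big)\big(\mathbf 1[N_a=m]-\mathbf 1[N_b=m]\big),$$

and (3) holds.

For a context $H$ with largest count $m$,

$$R(a;H)=\alpha(m+1)\mathbf 1[H_a=m]-\beta(m)\mathbf 1[H_a\le m-2,\ H\text{ has a unique mode}].$$

For fixed $H$, this is nondecreasing in the count of $a$, which gives (C2).

Now let $G=16$, and give answer 1 probability $y$ and every other answer probability $(1-y)/(k-1)$. The derivative of $\psi$ along this segment is $r_1-r_2$.

As $k\to\infty$, with probability tending to one, the context answers other than 1 are distinct and differ from 2. Hence $r_1-r_2\to\mathbb E\rho(\mathrm{Bin}(15,y))$, where

$$\rho(0)=0,\qquad\rho(1)=\alpha(2),\qquad\rho(m)=\alpha(m+1)+\beta(m)\ \text{ for }m\ge2.$$

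This finite sum lies in $(2.12,2.14)$ at $y=1/4$ and in $(1.92,1.94)$ at $y=1/2$. The derivative therefore decreases somewhere, and $\psi$ is not convex for all sufficiently large $k$. ∎

### C.3 Absolute Majority

At most one answer has an absolute majority. Therefore

$$R(a;H)=\rho(H_a)-\sum_c\beta(H_c)\mathbf 1[H_c>G/2],$$

where now

$$\rho(m)=\alpha(m+1)\mathbf 1[m+1>G/2]+\beta(m)\mathbf 1[m>G/2].$$

The sum over $c$ does not depend on $a$, so a potential is

$$\psi(p)=\sum_a\int_0^{p_a}\mathbb E\rho(\mathrm{Bin}(G-1,y))\,dy.$$

Both convexity and (C2) follow if $\rho$ is nondecreasing. Put $m_*=\lfloor G/2\rfloor$. The function $\rho$ vanishes below $m_*$, and $0\le\rho(m_*)<1<\rho(m_*+1)$. For $m>G/2$, expanding the square gives

$$\rho(m)^2=G-1+2z_m-(G+1)z_m^2,\qquad z_m=\sqrt{1-\frac G{(m+1)(G-m)}}.$$

As $m$ increases to $G-1$, the value $z_m$ decreases and stays in $\{0\}\cup[1/2,1)$. The displayed quadratic is nonincreasing on this set. Hence $\rho$ is nondecreasing, which completes the proof of Theorem 4. ∎
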